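# On the Limits of Topology Awareness in Nonpositively Curved Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Su and Wu measure the topology awareness of a graph neural network (GNN) by the distortion $\alpha$ of its node embeddings, and their results say most when $\alpha$ is near 1. Their definition allows any embedding space, so a natural way to lower $\alpha$ is to use negative curvature. We determine how far this can go when node features are independent. On every finite vertex-transitive graph and every regular tree, at every depth, we find the optimal Poincaré inequality for GNNs with values in an arbitrary CAT(0) space. The constant does not depend on the space, and a one-dimensional linear filter attains it. Consequently, on the cubic tree of radius $H$, every $L$-layer GNN with values in a CAT(0) space has distortion at least $(H-L-2)/6$, with probability tending to 1 as $H-L$ grows. Random vectors with no message passing achieve about $2H$, while the tree itself embeds in the hyperbolic plane with distortion $1+\varepsilon$. The usual reduction to high-girth expanders cannot prove these bounds, because such expanders embed in CAT(0) spaces with bounded distortion. We use a log-convexity property of iterated barycenters instead.

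## 1 Introduction

GNNs compute node representations by passing messages along edges, and they are expected to retain the structure of the graph in doing so. Su and Wu [1] quantify this *topology awareness* by the distortion $\alpha$ of the map from the graph to the embedding space. Their first theorem bounds the generalization gap of a test subgroup by $O(\alpha D)$, where $D$ is its distance to the training set. Their second orders the risks of two subgroups whose distances differ by a factor of at least $\alpha\delta$, for a constant $\delta$. They leave open what makes the distortion small.

The embedding space is an obvious candidate. Trees do not embed in Euclidean space with bounded distortion [2], but they embed almost isometrically in the hyperbolic plane [3]. This is a principal motivation for hyperbolic GNNs [4], and related models use products of constant-curvature spaces [5] or positive definite matrices [6]. Singular spaces of nonpositive curvature are more flexible still: some contain expanders with bounded distortion [7, 8].

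However, those embeddings are built by an observer who sees the whole graph. A GNN must apply one rule at every node, using only that node's neighbourhood. We show that this requirement removes the advantage of nonpositive curvature. Our contributions are as follows.

1. We bound the spread of a GNN embedding in terms of the distance between neighbouring nodes, in every CAT(0) space. The constant is exact for every depth and every homogeneous graph, and it equals the constant for the real line (Theorem 1). On regular trees it stays bounded as the depth grows.

2. We deduce a lower bound on distortion as defined in [1] (Theorem 2). It holds with high probability and assumes nothing about width, smoothness or moments. It also covers trained weights, provided their description is not too long (Corollary 2).

3. In a case study on trees, we show that the lower bound is tight up to a constant factor. We also show that it fails in $\ell_\infty$, so a hypothesis on the geometry is necessary.

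## 2 Related Work

### 2.1 Topology Awareness of GNNs

Loukas [9] derives limits on GNNs from their equivalence with local distributed algorithms. Random features strengthen GNNs [10], and distances to random landmarks give them positional information [11, 12]. Our $\ell_\infty$ example is a standard landmark construction.

### 2.2 Non-Euclidean GNNs

Kratsios, Hong and Sáez de Ocáriz Borde [13] prove that hyperbolic networks can embed a given tree almost isometrically. Their network is built for the given input points. Katsman and Gilbert [14] question the empirical advantage of hyperbolic graph models, and Naddeo et al. [15] ask whether hyperbolic GNNs can learn low-distortion embeddings of trees. We give an obstruction for the case in which the features carry no information about position.

### 2.3 Local Algorithms and Nonlinear Spectral Gaps

The closest earlier result is due to Backhausz, Szegedy and Virág [16]. They prove sharp correlation bounds for real-valued randomized local algorithms on regular trees, and these extend to Hilbert space coordinate by coordinate.

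The tangent-cone method of Wang [17] and Izeki and Nayatani [18] transfers Hilbert-space inequalities to CAT(0) spaces, with a loss that depends on the space. There is no loss for Hadamard manifolds, so the manifold case of our inequality can be assembled from known tools. For general CAT(0) spaces the loss is unbounded, as Kondo [8] showed following Gromov [7]. See also Mendel and Naor [19].

Eskenazis, Mendel and Naor [20] prove a different inequality, sharp metric cotype, for all CAT(0) spaces. We know of no earlier depth-independent Poincaré inequality for local algorithms that holds in all of them, with any constant.

## 3 Framework

### 3.1 GNN Preliminaries

Let $G=(V,E)$ be a connected graph with shortest-path distance $d_G$, and let $B(v,L)$ be the ball of radius $L$ around $v$. The node features $\omega=(\omega_v)_{v\in V}$ are i.i.d., with an arbitrary distribution on a standard Borel space. This includes constant features, random initializations and random identifiers.

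An *$L$-layer GNN* is any measurable rule that computes $h_v$ from the isomorphism class of $B(v,L)$, rooted at $v$ and labelled by features and degrees. Width and computation are unrestricted, and the rule may be tailored to $G$. It is fixed before the features are drawn, except in Corollary 2.

We call $G$ *homogeneous* if it is locally finite, vertex-transitive and satisfies the mass transport identity
$$\sum_v M(o,v)=\sum_v M(v,o)\tag{1}$$
for every automorphism-invariant $M:V\times V\to[0,\infty)$. Here and below, $o$ is a fixed vertex. Finite vertex-transitive graphs, Cayley graphs and the infinite $\Delta$-regular tree $\mathbb T_\Delta$ are homogeneous [21, Ch. 8].

**Definition 1 (local embedding).** Let $G$ be homogeneous and $L\in\{0,1,\dots,\infty\}$. An *$L$-local embedding* into a metric space $X$ is a family of measurable $X$-valued functions $h_v(\omega)$ such that:

- $h_v$ depends only on the features in $B(v,L)$;
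- $h_{\gamma v}(\gamma\omega)=h_v(\omega)$ for every automorphism $\gamma$, where $(\gamma\omega)_z=\omega_{\gamma^{-1}z}$.

Every $L$-layer GNN produces an $L$-local embedding. The second condition, equivariance, implies that all $h_v$ have the same law. For $L=\infty$ these processes are known as factors of i.i.d.

### 3.2 Embedding Spaces

**Definition 2 (Hadamard space).** A *Hadamard space*, or complete CAT(0) space, is a complete metric space $(X,d)$ in which any $x,y$ have a midpoint $\mathrm{mid}(x,y)$ satisfying
$$d(z,\mathrm{mid}(x,y))^2\le \tfrac12d(z,x)^2+\tfrac12d(z,y)^2-\tfrac14d(x,y)^2\qquad\text{for all }z\in X.$$
We assume throughout that $X$ is separable.

Examples include Euclidean and hyperbolic spaces, positive definite matrices with the affine-invariant metric, metric trees, Euclidean buildings, and products of these.

### 3.3 Topology Awareness

**Definition 3 (distortion, as in [1]).** A map $h:V\to X$ has distortion at most $\alpha$ if some $r>0$ satisfies
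$$r\,d_G(u,v)\le d(h_u,h_v)\le\alpha r\,d_G(u,v)\qquad\text{for all }u,v\in V.$$
The scale $r$ may depend on the features.

We control distortion through two averages. A *step kernel* on a homogeneous graph is a symmetric, stochastic, automorphism-invariant matrix $P$ with finitely many nonzero entries in each row. The main example is simple random walk. The *spread* $\sigma(h)$ and the *energy* $\mathcal E_P(h)$ are given by
$$\sigma(h)^2=\inf_{y\in X}\mathbb E\,d(h_o,y)^2,\qquad \mathcal E_P(h)=\sum_vP(o,v)\,\mathbb E\,d(h_o,h_v)^2 .$$
Let $\rho_L(P)$ be the $\ell_2$ operator norm of $P$ restricted to the rows and columns in $B(o,L)$. Then $\rho_L(P)\le\rho_\infty(P)\le1$.

## 4 Main Results

We first state the inequality between spread and energy, and then its consequence for distortion. Both theorems are proved in the appendix.

### 4.1 Spread and Energy

**Theorem 1.** *Let $G$ be homogeneous, $P$ a step kernel and $X$ a Hadamard space. For $0\le L\le\infty$, every $L$-local embedding $h$ into $X$ with finite spread satisfies*
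$$\mathcal E_P(h)\ \ge\ 2\big(1-\rho_L(P)\big)\,\sigma(h)^2 .\tag{2}$$
*If $L$ is finite and the features are not almost surely constant, equality holds for a nonconstant real-valued linear filter $h_v=\sum_z c(v,z)\,\xi(\omega_z)$, where $\xi$ is a scalar function of the feature.*

Thus width, nonlinearity and nonpositive curvature together do not improve the best ratio of spread to energy. On a regular tree, the optimal filter is a polynomial of degree at most $L$ in the adjacency matrix.

On $\mathbb T_\Delta$ with $\Delta\ge3$, the kernel that moves to a uniform vertex at distance $k$ has norm
$$\varrho_k=\Big(k+1-\frac{2k}{\Delta}\Big)(\Delta-1)^{-k/2}.$$
This is classical [22]. In particular, $\varrho_1=2\sqrt{\Delta-1}/\Delta$.

**Corollary 1.** *Let $h$ be an $L$-local embedding into a Hadamard space, with finite spread.*

*(a) On $\mathbb T_\Delta$, for every $L\le\infty$ and all $u,v$ at distance $k\ge1$,*
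$$2(1-\varrho_k)\,\sigma(h)^2\le\mathbb E\,d(h_u,h_v)^2\le4\,\sigma(h)^2 .$$

*(b) Let $G$ be finite and vertex-transitive with at least two vertices, and let $P$ be simple random walk. If $h$ almost surely has distortion at most $\alpha$, then $\alpha\ge\operatorname{diam}(G)\sqrt{(1-\rho_L(P))/2}$.*

*Proof.* Since $h_u$ and $h_v$ have the same law, the triangle inequality gives $\mathbb E\,d(h_u,h_v)^2\le4\sigma(h)^2$ on any homogeneous graph. The lower bound in (a) is (2), because all pairs at distance $k$ in $\mathbb T_\Delta$ are equivalent under automorphisms.

For (b), the embedded distance of a diametral pair is at least $\operatorname{diam}(G)/\alpha$ times that of every edge. Hence $4\sigma(h)^2\ge(\operatorname{diam}(G)/\alpha)^2\mathcal E_P(h)$. Apply (2) and divide by $\sigma(h)^2$, which is positive because $h$ is injective. ∎

By (a), embedding distance cannot keep growing with hop distance. At any hop distance and any depth, its root mean square is at most $\sqrt{2/(1-\varrho_1)}$ times its value at one hop. This factor is below $6$ for $\Delta=3$ and equals $\sqrt5$ for $\Delta=10$.

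Since $L=\infty$ is allowed, (a) also covers correlated features that are themselves factors of i.i.d., such as noise smoothed over the graph.

### 4.2 A Lower Bound on Distortion

**Theorem 2.** *Let $\Delta\ge3$, $m\ge1$ and $L\ge0$ be integers. Let $G$ be a finite connected graph with no cycle shorter than $4m$. Suppose that some ball $B(o,m+L+2)$ in $G$ is isomorphic, as a rooted graph, to the ball of the same radius in $\mathbb T_\Delta$. Then every $L$-layer GNN with values in a Hadamard space has distortion*
$$\alpha\ge m/6$$
*on $G$, except with probability at most $292\,m^2(\Delta-1)^{1-m}$. If $m\ge L+2$, the exceptional probability is also at most $3\exp\!\big(-(\Delta-1)^{m-L-2}/288\big)$.*

By conditioning, the theorem allows shared randomness that is independent of the features. It also applies to products with spherical factors, as in [5], at the cost of a factor $\pi/2$. Indeed, a sphere embeds in Euclidean space with distortion $\pi/2$.

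### 4.3 Connection with Nonlinear Spectral Gaps

A standard way to limit a local algorithm on a tree is to run it on a high-girth expander, which looks locally the same, and then use the expander's spectral gap. That approach cannot prove Theorem 2.

If a graph has girth $g$, give its edges length $2\pi/g$. The Euclidean cone over it is then a Hadamard space that contains the graph with distortion $O(\operatorname{diam}(G)/g)$ [7, 8]. For bounded-degree expanders of logarithmic girth, this is a constant. On the same expanders, Theorem 2 gives distortion $\Omega(\log n)$ for every GNN with $L\le g/5$ and every Hadamard target, where $n=|V|$. Good embeddings exist, but no local rule produces them.

Our proof repeatedly averages the *rule*. Independence of the features shows that this process converges at the Euclidean rate, although with a prefactor that grows with the receptive field. Nonpositive curvature makes the step lengths log-convex, so the convergence can only slow down over time. The Euclidean rate must therefore hold from the first step, with no prefactor.

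## 5 A Case Study on Trees

Let $T_H$ be the ball of radius $H$ in $\mathbb T_3$. It has $n=3\cdot2^H-2$ vertices and diameter $2H$. For $L\le H-3$, Theorem 2 applies with $m=H-L-2$.

### 5.1 Trained Networks

In the transductive setting of [1], the weights are chosen after the features are seen. A large enough network can then memorize any embedding. The second probability estimate in Theorem 2 rules this out for smaller networks.

**Corollary 2.** *Let $L\le H/2-2$. Fix a family of at most $2^B$ GNNs with $L$ layers, each with values in a Hadamard space. With probability at least*
$$1-3\cdot2^B\exp\!\big(-n/(14000\cdot4^L)\big),$$
*every member of the family has distortion at least $H/12$ on $T_H$.*

*Proof.* We have $m=H-L-2\ge H/2\ge L+2$ and $2^{m-L-2}\ge n/(48\cdot4^L)$. Take a union bound in Theorem 2. ∎

So at fixed depth, no training procedure escapes the bound with weights described by $o(n)$ bits.

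This limits the subgroup comparison in [1, Theorem 2]. That result requires $D_i\ge\alpha\delta D_j$, where $D_i$ and $D_j$ are the distances of two subgroups to the training set. Its constant $\delta$ is a ratio of upper to lower derivative bounds, so $\delta\ge1$. Under Corollary 2 we have $\alpha\ge H/12$ and $D_i\le2H$, which forces $D_j\le24$. However large the tree, the result cannot compare two subgroups that are both more than 24 hops from the training set.

### 5.2 Tightness and the Role of Curvature

The following standard constructions give the comparison points.

**Proposition 1.** *Let $G$ be connected with $n\ge2$ vertices. For suitable i.i.d. features, each of the following holds with probability at least $1-1/n$.*

*(a) For $0<\varepsilon<1$, a Euclidean network with no message passing and width $O(\varepsilon^{-2}\log n)$ has distortion at most $(1+\varepsilon)\operatorname{diam}(G)$.*

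*(b) If all balls of radius $L$ have at most $b$ vertices, an $L$-layer GNN of width $O(b\log n)$ satisfies $\|h_u-h_v\|_\infty=\min\{d_G(u,v),L+1\}$ for all $u,v$.*

Part (a) also applies in hyperbolic space, whose small balls are nearly Euclidean. For $T_H$ with $L=\lfloor H/2\rfloor-2$ and unrestricted dimension, we obtain the following distortions.

| Embedding space | Best map | Best $L$-layer GNN |
|---|---|---|
| Euclidean | $\Theta(\sqrt{\log\log n})$ [2] | $\Theta(\log n)$ |
| Hyperbolic | $1+\varepsilon$ [3] | $\Theta(\log n)$ |
| Best Hadamard space | $1$ | $\Theta(\log n)$ |
| $\ell_\infty$ | $1$ | at most $4+o(1)$ |

In the first three rows, message passing improves on random vectors by at most a constant factor.

## 6 Conclusion and Discussion

We have determined the best ratio of spread to energy for local embeddings into spaces of nonpositive curvature. It is the ratio attained by a linear filter on the real line. On regular trees, this forces distortion proportional to the diameter until the depth approaches the radius. To obtain a small $\alpha$ there, a model needs features that encode position, enough capacity to memorize, nearly global communication, or a geometry such as $\ell_\infty$.

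### 6.1 Limitation and Future Works

The benchmarks in [1] are irregular graphs with informative features, and our theorems make no claim about them. The constant $1/6$ is not optimized, so Theorem 2 is meaningful only for large $m$. The proof of Theorem 1 uses independent features and equivariance in an essential way. It does not produce bounded-degree expanders with respect to all Hadamard spaces, a question discussed in [19]. We do not know which normed spaces satisfy a depth-independent version of (2).

## Appendix A. Proof of Theorem 1

We use four standard facts about Hadamard spaces, all found in [23].

**(H1)** Reshetnyak's inequality holds for any four points:
$$d(x_0,x_3)^2+d(x_1,x_2)^2\le d(x_0,x_2)^2+d(x_1,x_3)^2+2\,d(x_0,x_1)\,d(x_2,x_3).$$

**(H2)** A square-integrable random point $Z$ has a unique barycenter $\operatorname{bar}Z$, which depends only on its law. For every $y\in X$,
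$$\mathbb E\,d(Z,y)^2\ge\mathbb E\,d(Z,\operatorname{bar}Z)^2+d(\operatorname{bar}Z,y)^2 .$$
The barycenter of two equally likely points is their midpoint.

**(H3)** For any coupling of $Z$ and $Z'$, we have $d(\operatorname{bar}Z,\operatorname{bar}Z')\le\mathbb E\,d(Z,Z')$. In particular, the barycenter is a measurable function of the law, and it lies in any closed ball that contains $Z$ almost surely.

**(H4)** The nearest-point projection onto a closed ball is 1-Lipschitz. It moves an exterior point along the geodesic towards the centre.

**Outline of the proof.**

1. We alternate between midpoints of pairs and barycenters at nodes.
2. The step lengths of this iteration are log-convex (Lemmas 1 and 2).
3. They decay asymptotically at least at the Euclidean rate (Lemma 3).
4. Hence every step contracts at that rate, and summing the steps bounds the spread.

The iteration is an instance of alternating projections [24]. Lemma 2 is a discrete counterpart of the monotonicity of slope along convex gradient flows [25].

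### A.1 Reductions

For two local embeddings, put $D(f,f')^2=\mathbb E\,d(f_o,f'_o)^2$. Minkowski's inequality and equivariance give
$$|\sigma(f)-\sigma(f')|\le D(f,f'),\qquad \big|\mathcal E_P(f)^{1/2}-\mathcal E_P(f')^{1/2}\big|\le2D(f,f').\tag{3}$$
So (2) passes to limits in $D$.

The projections of $h$ onto growing concentric balls converge to $h$ in $D$, by dominated convergence. We may therefore assume that $h$ takes values in a closed ball of diameter at most $K<\infty$.

If $L=\infty$, let $f^{(k)}_v$ be the barycenter of $h_v$ when the features outside $B(v,k)$ are resampled. This is a $k$-local embedding. By (H2), $f^{(k)}_o$ is the best mean-square approximation of $h_o$ by a function of the features in $B(o,k)$. Since $X$ is separable, $h_o$ is a mean-square limit of finitely valued functions of finitely many features. Hence $D(f^{(k)},h)\to0$. As $\rho_k(P)\le\rho_\infty(P)$, it suffices to treat finite $L$.

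Write $\rho=\rho_L(P)$ and $\lambda=(1+\rho)/2$. We assume $\rho<1$, since otherwise (2) is trivial.

### A.2 The Iteration

Set $h^0=h$. Given $h^t$, define
$$g^t_{uv}=\mathrm{mid}(h^t_u,h^t_v),\qquad h^{t+1}_v(\omega)=\operatorname{bar}\big(g^t_{vU}(\tilde\omega)\big).$$
Here $U$ has law $P(v,\cdot)$, and $\tilde\omega$ equals $\omega$ on $B(v,L)$ and is freshly sampled elsewhere. The barycenter is taken over $U$ and the fresh features, which are independent. Each $h^t$ is an $L$-local embedding with values in the same ball as $h$.

A *pair field* is a bounded equivariant family $x=(x_{uv})_{u,v\in V}$ of measurable $X$-valued functions of $\omega$. We regard an embedding $f$ as the pair field $(u,v)\mapsto f_u$, and extend $D$ by
$$D(x,y)^2=\sum_vP(o,v)\,\mathbb E\,d(x_{ov},y_{ov})^2 .$$
This is a pseudometric. Integrating (H1) and applying Cauchy–Schwarz to its last term shows that $D$ satisfies (H1) too.

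Put $x_{2t}=h^t$, $x_{2t+1}=g^t$ and $\beta_s=D(x_s,x_{s+1})$. Then
$$\beta_{2t}^2=\tfrac14\,\mathcal E_P(h^t).\tag{4}$$

**Lemma 1.** *If $s,j\ge0$ have opposite parity, then $D(x_s,x_j)^2\ge\beta_s^2+D(x_{s+1},x_j)^2$.*

*Proof.* Suppose first that $s=2t+1$. Then $x_j=f$ is an $L$-local embedding. Condition on the features in $B(o,L)$. This fixes $f_o$, and $h^{t+1}_o$ is the barycenter of the conditional law of $g^t_{oU}$. Apply (H2) with $y=f_o$ and take expectations.

Now suppose that $s=2t$. Then $x_j=y$ is a pair field with $y_{uv}=y_{vu}$. For two points, (H2) gives
$$\tfrac12d(h^t_o,y_{ov})^2+\tfrac12d(h^t_v,y_{ov})^2\ge d(h^t_o,g^t_{ov})^2+d(g^t_{ov},y_{ov})^2 .$$
Take expectations and sum against $P(o,v)$. Apply (1) to $M(u,v)=P(u,v)\,\mathbb E\,d(h^t_u,y_{uv})^2$. By the symmetry of $P$ and $y$, each term on the left contributes $\frac12D(h^t,y)^2$. ∎

**Lemma 2.** *For every $s\ge0$,*
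$$D(x_s,x_{s+2})^2\le\beta_s^2-\beta_{s+1}^2\qquad\text{and}\qquad\beta_{s+1}^2\le\beta_s\,\beta_{s+2}.$$

*Proof.* The first inequality is Lemma 1 for the indices $(s+1,s)$. Lemma 1 for $(s,s+3)$, followed by the first inequality, gives
$$
\begin{aligned}
D(x_s,x_{s+3})^2&\ge\beta_s^2+D(x_{s+1},x_{s+3})^2\\
&\ge\beta_{s+1}^2+D(x_s,x_{s+2})^2+D(x_{s+1},x_{s+3})^2 .
\end{aligned}
$$
On the other hand, (H1) for $D$ gives
$$D(x_s,x_{s+3})^2+\beta_{s+1}^2\le D(x_s,x_{s+2})^2+D(x_{s+1},x_{s+3})^2+2\beta_s\beta_{s+2}.$$
Together these yield $2\beta_{s+1}^2\le2\beta_s\beta_{s+2}$. ∎

**Lemma 3.** *Let $b=|B(o,L)|$. For every $t\ge0$, we have $\beta_{2t}\le\sigma(h^t)\le Kb^{3/2}\lambda^t$.*

*Proof.* Let $\omega^z$ be $\omega$ with the feature at $z$ resampled. Define the influence
$$I_t(v,z)=\big(\mathbb E\,d(h^t_v(\omega),h^t_v(\omega^z))^2\big)^{1/2}.$$
It is at most $K$, and it vanishes unless $v\in B(z,L)$.

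Let $v\in B(z,L)$. Couple the laws defining $h^{t+1}_v(\omega)$ and $h^{t+1}_v(\omega^z)$ by using the same $U$ and the same fresh features. The two resulting feature configurations are jointly distributed as $(\omega,\omega^z)$ and are independent of $U$. Apply (H3) to the barycenter and then to the midpoint. Jensen's and Minkowski's inequalities give
$$I_{t+1}(v,z)\le\tfrac12I_t(v,z)+\tfrac12\sum_uP(v,u)\,I_t(u,z).$$

Both $I_t(\cdot,z)$ and $I_{t+1}(\cdot,z)$ are nonnegative and supported on $B(z,L)$, where the restriction of $P$ has norm $\rho$. Hence
$$\|I_t(\cdot,z)\|_{\ell_2}\le\lambda^t\,\|I_0(\cdot,z)\|_{\ell_2}\le K\sqrt b\,\lambda^t .$$

Let $\omega'$ be an independent copy of $\omega$. Replacing the features in $B(o,L)$ one at a time gives
$$\sigma(h^t)\le\big(\mathbb E\,d(h^t_o(\omega),h^t_o(\omega'))^2\big)^{1/2}\le\sum_{z\in B(o,L)}I_t(o,z)\le Kb^{3/2}\lambda^t .$$
Finally, all $h^t_v$ have the same law, so $\mathcal E_P(h^t)\le4\sigma(h^t)^2$. By (4), $\beta_{2t}\le\sigma(h^t)$. ∎

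### A.3 Proof of the Inequality

We claim that
$$\beta_{s+1}\le\sqrt\lambda\,\beta_s\qquad\text{for every }s\ge0.\tag{5}$$
Suppose this fails for some $s$. By Lemma 2, $\beta_s\ge\beta_{s+1}>0$, so the ratio $q=\beta_{s+1}/\beta_s$ is defined and exceeds $\sqrt\lambda$. The second inequality of Lemma 2 shows inductively that all later terms are positive and all later ratios are at least $q$. Thus $\beta_{2t}\ge q^{2t-s}\beta_s$ whenever $2t\ge s$. For large $t$ this contradicts Lemma 3, which proves (5).

By Lemma 2, (5) and Cauchy–Schwarz in $\mathbb R^2$,
$$\sqrt{1-\lambda}\;D(x_s,x_{s+2})+\beta_{s+2}\le\sqrt{1-\lambda}\,\sqrt{\beta_s^2-\beta_{s+1}^2}+\sqrt\lambda\,\beta_{s+1}\le\beta_s .$$
Summing over $s=0,2,\dots,2t-2$ gives $\sqrt{1-\lambda}\,D(h,h^t)\le\beta_0$. By (3),
$$\sigma(h)\le\sigma(h^t)+\frac{\beta_0}{\sqrt{1-\lambda}}.$$
Let $t\to\infty$. Lemma 3 and (4) give
$$\sigma(h)^2\le\frac{\mathcal E_P(h)}{4(1-\lambda)}=\frac{\mathcal E_P(h)}{2(1-\rho)},$$
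which is (2).

### A.4 Equality

The restriction of $P$ to $B(o,L)$ has a nonzero nonnegative eigenvector $\varphi$ with eigenvalue $\rho=\rho_L(P)$. The automorphisms fixing $o$ induce a finite permutation group on this ball. By averaging, we may take $\varphi$ invariant under that group.

Extend $\varphi$ by zero, and set $c(v,z)=\varphi(\gamma^{-1}v)$ for any automorphism $\gamma$ with $\gamma o=z$. This is well defined and invariant. Choose a bounded function $\xi$ of the feature with mean 0 and variance 1. Then $h_v=\sum_zc(v,z)\xi(\omega_z)$ is $L$-local, and $\sigma(h)^2=\sum_zc(o,z)^2>0$. The eigenvalue equation gives
$$\sum_vP(o,v)\,\mathbb E[h_oh_v]=\sum_zc(o,z)\sum_vP(o,v)\,c(v,z)=\rho\,\sigma(h)^2 .$$
Therefore $\mathcal E_P(h)=2(1-\rho)\sigma(h)^2$. On a regular tree, $c(v,z)$ depends only on $d_G(v,z)$, so $c$ is a polynomial of degree at most $L$ in the adjacency matrix. ∎

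## Appendix B. Proof of Theorem 2

Since $\varrho_1\le2\sqrt2/3$, Theorem 1 shows that every bounded local embedding $f$ of $\mathbb T_\Delta$ satisfies
$$\sigma(f)^2\le9\,\mathbb E\,d(f_u,f_v)^2\qquad\text{for adjacent }u,v.\tag{6}$$
We first turn this into a statement about quantiles, which needs no moment assumption.

**Lemma 4.** *Let $h$ be a local embedding of $\mathbb T_\Delta$ into a Hadamard space. Suppose that $a>0$ and $\Pr[d(h_u,h_v)>a]\le1/288$ for adjacent $u,v$. Then some deterministic point $y$ satisfies $\Pr[d(h_o,y)\le6a]\ge1/2$.*

*Proof.* Put $R=6a$, and let $\pi_y$ be the projection onto the closed ball of radius $R$ around $y$. Let $\psi$ be the Huber function: $\psi(t)=t^2$ for $0\le t\le R$, and $\psi(t)=2Rt-R^2$ for $t\ge R$. It is $2R$-Lipschitz and at most $t^2$. It follows that
$$\psi(d(y,x))=\min_{x'\in X}\big[d(y,x')^2+2R\,d(x',x)\big],\tag{7}$$
with the minimum attained at $x'=\pi_yx$.

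Fix $y_0\in X$ and define
$$\Psi(y)=\mathbb E\big[\psi(d(y,h_o))-\psi(d(y_0,h_o))\big].$$
This is finite because $\psi$ is Lipschitz.

To see that $\Psi$ is bounded below, choose $Q$ such that $p=\Pr[d(y_0,h_o)\le Q]\ge1/2$. With $t=d(y,y_0)$,
$$\mathbb E[d(y,h_o)-d(y_0,h_o)]\ge p(t-2Q)-(1-p)t\ge-2Q .$$
Since $2Rt-R^2\le\psi(t)\le2Rt$ for all $t\ge0$, we obtain $\Psi\ge-4RQ-R^2$.

Choose $y$ with $\Psi(y)\le\inf\Psi+R^2/8$, and put $f_v=\pi_yh_v$. For every $y'\in X$, (7) gives
$$-R^2/8\le\Psi(y')-\Psi(y)\le\mathbb E\big[d(y',f_o)^2-d(y,f_o)^2\big].$$
Hence $\mathbb E\,d(y,f_o)^2\le\sigma(f)^2+R^2/8$.

By (H4), $d(f_u,f_v)\le\min\{d(h_u,h_v),2R\}$. So (6) gives
$$\sigma(f)^2\le9\Big(a^2+\frac{4R^2}{288}\Big)=\frac{R^2}4+\frac{R^2}8 .$$
Therefore $\mathbb E\,d(y,f_o)^2\le R^2/2$. Whenever $d(y,h_o)>R$, we have $d(y,f_o)=R$, so this event has probability at most $1/2$. ∎

Fix two neighbours of $o$ in $\mathbb T_\Delta$. Let $S_1$ and $S_2$ be the sets of vertices at distance $m$ from $o$ in the two corresponding branches. Each has $N=(\Delta-1)^{m-1}$ elements.

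**Lemma 5.** *Let $(A_v)$ be an equivariant family of events of probability $p>0$, with $A_v$ determined by the features in $B(v,L+1)$. For $i=1,2$, the probability that no $A_v$ with $v\in S_i$ occurs is at most $m^2/(pN)$. If $m\ge L+2$, it is also at most $\exp(-p(\Delta-1)^{m-L-2})$.*

*Proof.* Apply Corollary 1(a) to the real-valued process $\mathbf 1_{A_v}$. Two indicators at distance $2j$ have covariance at most
$$p\,\varrho_{2j}\le p\,(2j+1)(\Delta-1)^{-j}.$$
Distances within $S_i$ have the form $2j$ with $0\le j<m$. At most $(\Delta-1)^j$ vertices of $S_i$ lie at distance $2j$ from a given one. The number of events that occur therefore has mean $pN$ and variance at most $pN\sum_{j<m}(2j+1)=pNm^2$. Chebyshev's inequality gives the first bound.

If $m\ge L+2$, the branch contains $(\Delta-1)^{m-L-2}$ vertices at distance $m-L-1$ from $o$. Choose one descendant of each in $S_i$. The chosen vertices are at least $2L+4$ apart, so their events are independent. This gives the second bound. ∎

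*Proof of Theorem 2.* Run the GNN on $\mathbb T_\Delta$. The vertices of $B(o,m+1)$ have the same $L$-neighbourhoods, including degrees, in $G$ and in $\mathbb T_\Delta$. Their outputs therefore have the same joint law in the two graphs. Also, $d_G(u_1,u_2)=2m$ for $u_1\in S_1$ and $u_2\in S_2$, since a shorter path would create a cycle shorter than $4m$.

Let $\ell$ be the embedded length of a fixed edge of $\mathbb T_\Delta$. Choose a quantile $a\ge0$ with
$$\Pr[\ell>a]\le\tfrac1{288}\le\Pr[\ell\ge a].$$

If $a=0$, apply Lemma 5 to the event that some edge at $v$ has embedded length zero. This event has probability at least $287/288$. Its occurrence makes the distortion infinite, so both claimed bounds hold.

If $a>0$, take $y$ from Lemma 4. Apply Lemma 5 three times, with $p\ge1/2$, $p\ge1/2$ and $p\ge1/288$. Outside an event whose probability satisfies the stated bounds, there exist:

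- a vertex $u_1\in S_1$ with $d(h_{u_1},y)\le6a$;
- a vertex $u_2\in S_2$ with $d(h_{u_2},y)\le6a$;
- an edge incident to $S_1$ with embedded length at least $a$.

For any $r$ and $\alpha$ as in Definition 3, the two vertices give $2mr\le12a$, and the edge gives $a\le\alpha r$. Hence $\alpha\ge m/6$. ∎

## Appendix C. Proof of Proposition 1

(a) Let $h_v=\omega_v$ be uniform in $\{-1,1\}^w$. By Hoeffding's inequality and a union bound, some $w=O(\varepsilon^{-2}\log n)$ makes all pairwise distances agree within a factor $1+\varepsilon$, with probability at least $1-1/n$. Graph distances lie between 1 and $\operatorname{diam}(G)$, which gives the claim.

(b) Let $w=\lceil3e(b+1)\ln n\rceil$. Let $\omega_v\in\{0,1\}^w$ have independent coordinates, each equal to 1 with probability $p=1/(b+1)$. Start from $h^{(0)}_v=(L+1)\omega_v$ and update coordinatewise by
$$h^{(k)}_v=\max\Big\{h^{(k-1)}_v,\ \max_{u\sim v}h^{(k-1)}_u-1\Big\}.$$
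Let $A_i$ be the set of vertices whose $i$th feature is 1. After $L$ layers, coordinate $i$ at $v$ equals $\max\{0,L+1-d_G(v,A_i)\}$. This function is 1-Lipschitz with values in $[0,L+1]$, so
$$\|h_u-h_v\|_\infty\le\min\{d_G(u,v),L+1\}.$$

For $u\ne v$, coordinate $i$ gives equality if $u\in A_i$ and no vertex of $B(v,L)\setminus\{u\}$ lies in $A_i$. This has probability at least $p(1-p)^b\ge1/(e(b+1))$. All $w$ coordinates fail with probability at most $n^{-3}$, and a union bound over pairs completes the proof. ∎
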